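# Stochastic Least Squares: Spurious Minima, Global Convergence and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent for a nonlinear least-squares problem can stop at a spurious local minimum, even when the forward map is one-to-one. We ask whether these minima survive in the stochastic inverse problem, where the unknown is a probability measure and the misfit is the squared Wasserstein distance. For exact data with rectifiably connected support, we give a necessary and sufficient condition for global convergence. It holds for every smooth embedding once the data cover the range, and a fine enough finite sample suffices. For a large class of noisy data, including Gaussian noise of any size, Wasserstein gradient descent converges exponentially to the global minimizer from every initial distribution. As a consequence, this minimizer is Hölder stable in the data with the sharp exponent $2/3$.

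## 1. Introduction

Consider an overdetermined forward map $\mathcal G:\mathcal D\subset\mathbb R^m\to\mathbb R^n$ with range $\mathcal R$. A single measurement $y$ is usually inverted by solving
$$\min_{u\in\mathcal D}\ c(u,y),\qquad c(u,y)=\tfrac12|\mathcal G(u)-y|^2. \tag{1}$$
When $\mathcal R$ bends back toward itself, (1) can have spurious local minima. For this reason the standard convergence theory of gradient descent for (1) is local [5].

In the stochastic inverse problem of Li, Oprea, Wang and Yang [1], the measurement is a distribution $\nu$, and (1) becomes
$$\min_{\rho\in\mathcal P(\mathcal D)}E(\rho),\qquad E(\rho)=\tfrac12\mathcal W_2^2(\mathcal G\#\rho,\nu)=\min_{\gamma\in\Gamma(\rho,\nu)}\int c\,\mathrm d\gamma. \tag{2}$$
Its minimizer is obtained by projecting $\nu$ onto $\mathcal R$ [3, 4], which amounts to solving (1) globally for almost every $y$. For linear $\mathcal G$, this minimizer is the only regular equilibrium of the Wasserstein gradient flow [1, 2].

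The exponential convergence results of [1] concern the KL divergence. In the nonlinear case they assume $D\mathcal G\,D\mathcal G^\top\succeq\sigma_0^2\mathsf I$, which excludes both overdetermined maps and spurious minima of (1). This leads to our question:

> *Do the spurious minima of (1) survive the lift to (2)?*

One might expect that they do, since each particle in the flow follows the gradient of (1) for the datum to which it is matched. The matching, however, changes as the particles move. We study its effect through three problems.

- **Problem I: Data near the range.** For which data sets, finite ones included, does gradient descent converge from every initial guess?
- **Problem II: Data far from the range.** What happens when noise puts mass where the projection onto $\mathcal R$ is discontinuous?
- **Problem III: Stability.** How does the limit respond to a perturbation of the data?

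Our findings are as follows.

1. For exact data with rectifiably connected support $S$, global convergence is decided by the single function $u\mapsto\operatorname{dist}(\mathcal G(u),S)$. If the data cover the range, then *no spurious stationary point survives*, however many (1) has (Theorem 1).
2. If $\nu$ has a bounded, decaying density that is bounded below near $\mathcal R$, convergence is global and exponential. The noise need not be small (Theorem 2).
3. For the same data, the minimizer is Hölder stable with exponent $2/3$, and this exponent is optimal (Theorem 3). The general theory of push-forwards by gradients of convex functions gives $1/3$ [10].

Global convergence after lifting is known for other objectives. Chizat and Bach [6] use homogeneity and a spread-out initial measure. Boufadène and Vialard [7] prove a Polyak–Łojasiewicz inequality for the Coulomb discrepancy, with a constant that depends on the current measure. Here the spreading is required of the data, and the constants are uniform over all initial measures.

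Throughout, $\mathcal D$ is compact, convex and not a point. The map $\mathcal G$ is $C^2$ near $\mathcal D$ and injective on $\mathcal D$, and $D\mathcal G$ has full column rank. By compactness there are $\ell,L,K>0$ such that, on $\mathcal D$,
$$|\mathcal G(u)-\mathcal G(v)|\ge\ell|u-v|,\qquad \|D\mathcal G\|\le L,\qquad \|D\mathcal G(u)-D\mathcal G(v)\|\le K|u-v|.$$
We set $r_0=\ell^2/(2K)$. Balls are closed, and $B_R=B(0,R)$. We write $d(y)=\operatorname{dist}(y,\mathcal R)$, let $P(y)$ be a Borel choice of nearest point in $\mathcal R$, and define the excess cost
$$e(x,y)=\tfrac12|x-y|^2-\tfrac12d(y)^2\ge0,\qquad x\in\mathcal R.$$

We always take $\nu\in\mathcal P_2(\mathbb R^n)$. If $\gamma$ is optimal in (2) and $\pi=(\mathcal G\times\mathrm{id})\#\gamma$, then
$$H(\rho):=E(\rho)-\min E=\int e\,\mathrm d\pi .$$
The function $H$ is continuous and bounded on $\mathcal P(\mathcal D)$. It vanishes at $\rho^{\rm opt}=(\mathcal G^{-1}\circ P)\#\nu$, and only there if $\nu$-almost every point has a unique nearest point in $\mathcal R$.

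## 2. Problem I: data near the range

We first record what one gradient step achieves for (1), and then turn to (2).

### 2.1. Gradient descent in the deterministic setting

The gradient $\nabla_uc(\cdot,y)$ is Lipschitz with constant $\Lambda(y)=L^2+K(\operatorname{diam}\mathcal R+d(y))$. Fix a step size
$$0<\tau\le\tau_0:=\big(L^2+K(\operatorname{diam}\mathcal R+r_0)\big)^{-1},$$
and set $\tau_y=\min\{\tau,1/\Lambda(y)\}$. Thus $\tau_y=\tau$ whenever $d(y)\le r_0$. With $\Pi_{\mathcal D}$ the projection onto $\mathcal D$, one step is
$$F(u,y)=\Pi_{\mathcal D}\big(u-\tau_y\nabla_uc(u,y)\big).$$
The following local facts are standard. We include the proof to fix the constants.

**Lemma 1.** *Let $u\in\mathcal D$, $x=\mathcal G(u)$ and $F=F(u,y)$.*

1) *We have $c(u,y)-c(F,y)\ge|F-u|^2/(2\tau)$.*

2) *If $|x-y|\le r_0$, then $c(u,y)-c(F,y)\ge\frac12\tau\ell^2e(x,y)$.*

3) *If $d(y)\le r_0$, then $e(x,y)\ge\frac14|x-P(y)|^2$. In particular, the nearest point to $y$ is unique.*

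*Proof.* The point $F$ minimizes over $\mathcal D$ the quadratic function
$$w\mapsto c(u,y)+\langle\nabla_uc(u,y),w-u\rangle+\frac{|w-u|^2}{2\tau_y},$$
which dominates $c(w,y)$. Its strong convexity gives 1). Testing with $w=u+\theta(v-u)$ gives
$$c(u,y)-c(F,y)\ge\theta\langle\nabla_uc(u,y),u-v\rangle-\frac{\theta^2}{2\tau_y}|u-v|^2,\qquad v\in\mathcal D,\ \theta\in[0,1]. \tag{3}$$

Now let $p=P(y)=\mathcal G(v)$. We have $\langle x-y,x-p\rangle=e(x,y)+\frac12|x-p|^2$ and $|x-p-D\mathcal G(u)(u-v)|\le\frac K2|u-v|^2$. If $|x-y|\le r_0$, it follows that
$$\langle\nabla_uc(u,y),u-v\rangle\ge e(x,y)+\tfrac14\ell^2|u-v|^2 .$$
Taking $\theta=\tau\ell^2/2$ in (3) proves 2).

Finally, $e(x,y)=\frac12|x-p|^2+\langle p-y,x-p\rangle$. Minimality of $v$ gives $\langle p-y,D\mathcal G(v)(u-v)\rangle\ge0$. So if $d(y)\le r_0$, then
$$\langle p-y,x-p\rangle\ge-\tfrac12Kr_0|u-v|^2\ge-\tfrac14|x-p|^2,$$
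which proves 3). ∎

### 2.2. Gradient descent in the stochastic setting

The explicit discretization of the Wasserstein gradient flow of $E$ is
$$\rho_{k+1}=F\#\gamma_k,\qquad\gamma_k\in\Gamma(\rho_k,\nu)\ \text{any optimal plan in (2)}. \tag{4}$$
It is defined for every $\rho_0$, and the plan may split atoms. If $\rho_0$ and $\nu$ each consist of $N$ equal atoms, $\gamma_k$ can be taken to be a permutation. Then (4) alternates an optimal assignment with one gradient step per particle.

We measure progress by
$$I(\gamma)=\frac1\tau\int\big[c(u,y)-c(F(u,y),y)\big]\,\mathrm d\gamma .$$
Since $(F,y)\#\gamma_k$ couples $\rho_{k+1}$ with $\nu$,
$$H(\rho_{k+1})\le H(\rho_k)-\tau I(\gamma_k). \tag{5}$$
In continuous time, a particle at $u$ matched to $y$ has velocity $V(u,y)$, the projection of $-\nabla_uc(u,y)$ onto the tangent cone of $\mathcal D$ at $u$.

The next lemma is the usual passage from a gradient inequality to convergence and quadratic growth, as in [13].

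**Lemma 2.** *Suppose that the minimizer $\rho^{\rm opt}$ is unique and that, for some $\lambda>0$,*
$$I(\gamma)\ge\lambda H(\rho)\quad\text{for every }\rho\in\mathcal P(\mathcal D)\text{ and every optimal }\gamma. \tag{6}$$
*Then every sequence (4) satisfies*
$$\frac\lambda8\,\mathcal W_2^2(\rho_k,\rho^{\rm opt})\le H(\rho_k)\le(1-\lambda\tau)^kH(\rho_0). \tag{7}$$
*Moreover, $\int|V|^2\,\mathrm d\gamma\ge\frac23\lambda H(\rho)$. Hence every solution of the gradient flow that obeys the dissipation identity $\frac{\mathrm d}{\mathrm dt}E(\rho_t)=-\int|V|^2\,\mathrm d\gamma_t$ satisfies $H(\rho_t)\le \exp(-2\lambda t/3)H(\rho_0)$.*

*Proof.* Write $H_k=H(\rho_k)$. By (5) and (6), $H_k-H_{k+1}\ge\lambda\tau H_k$, which gives the second bound in (7). Together with Lemma 1 and (5), it also gives
$$\mathcal W_2(\rho_k,\rho_{k+1})\le\sqrt{2\tau(H_k-H_{k+1})}\le\sqrt{8/\lambda}\,\big(\sqrt{H_k}-\sqrt{H_{k+1}}\big).$$
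So $\rho_k$ converges to the zero of $H$, and summation gives the first bound.

The variational inequalities for the two projections yield
$$|F-u|^2/\tau_y\le\langle\nabla_uc,u-F\rangle\le|V|\,|F-u|.$$
Therefore $c(u,y)-c(F,y)\le\langle\nabla_uc,u-F\rangle+|F-u|^2/(2\tau_y)\le\frac32\tau|V|^2$. Integrate, use (6), and apply Grönwall's inequality. ∎

Let $S\subset\mathcal R$ be nonempty and compact, and let $\Delta\ge\operatorname{diam}\mathcal R$. We call $S$ *$\Delta$-connected* if any two of its points are joined by a path in $S$ of length at most $\Delta$. The range itself is $\Delta$-connected with $\Delta=L\operatorname{diam}\mathcal D$.

A *trap* of $S$ is a point $u\in\mathcal D$ with $\mathcal G(u)\notin S$ such that, for some point $y$ of $S$ **nearest** to $\mathcal G(u)$,
$$\langle\nabla_uc(u,y),v-u\rangle\ge0\qquad\text{for all }v\in\mathcal D.$$
A trap is thus a spurious stationary point of $\operatorname{dist}(\mathcal G(\cdot),S)$. Stationarity of $u$ for more distant data plays no role.

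**Theorem 1.** *Let $S$ be $\Delta$-connected.*

1) *If $S$ has no trap, there are $r,\kappa>0$, independent of $\tau$, with the following property. Put $h=r^2/(100\Delta)$. Suppose that $\nu$ is supported within distance $r/2$ of $S$, and that*
$$\nu(B(p,h))\ge a>0\qquad\text{for all }p\in S. \tag{8}$$
*Then, for every $\rho\in\mathcal P(\mathcal D)$ and every optimal $\gamma$,*
$$I(\gamma)\ge\kappa\min\{ah^2,H(\rho)\}. \tag{9}$$
*Consequently, (6) and (7) hold with some $\lambda>0$ independent of $\tau$ and $\rho_0$.*

2) *The set $S=\mathcal R$ has no trap. For it one may take $r=\min\{r_0,\Delta\}$ and $\kappa=\ell^2/2$.*

3) *If $S$ has a trap, there is a distribution $\nu$ with support $S$ for which (4) has a non-optimal fixed point.*

Every $\nu$ with support $S$ satisfies (8) for some $a>0$. Hence (4) converges globally for all data with support $S$ *if and only if* $S$ has no trap. When $S$ is a single point, this is the deterministic criterion.

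When $S=\mathcal R$, the condition is empty. After at most $\lceil H(\rho_0)/(\kappa\tau ah^2)\rceil$ steps, $H$ contracts at the local rate of Lemma 1. For example, let $y_i=\mathcal G(u_i^*)$, $1\le i\le N$, be $h$-dense in $\mathcal R$, so that (8) holds with $a=1/N$. Separate descents for the $N$ problems (1) can fail. With optimal reassignment at each step, the particles recover all the $u_i^*$ from any starting positions.

The proof uses a Kantorovich potential. Let $\pi$ be an optimal plan between a measure on $\mathcal R$ and $\nu$. Its support is cyclically monotone, so Rockafellar's construction [14, Section 2.3] gives a function $\psi:\mathbb R^n\to\mathbb R$ such that
$$\psi(y')-\psi(y)\le\tfrac12|x-y'|^2-\tfrac12|x-y|^2\qquad\text{for }(x,y)\in\operatorname{supp}\pi,\ y'\in\mathbb R^n. \tag{10}$$
This $\psi$ is an infimum of functions $\frac12|x-\cdot|^2+\text{const}$ with $x\in\mathcal R$, so it is locally Lipschitz.

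We single out the pairs in which $y$ is almost a nearest datum to $x$:
$$\mathcal N_r=\big\{(x,y)\in\mathcal R\times\mathbb R^n:\ \operatorname{dist}(y,S)\le r/2,\ \ |x-y|^2\le\operatorname{dist}(x,S)^2+r^2\big\}.$$

**Lemma 3.** *Let $S$ be $\Delta$-connected, $0<r\le\Delta$ and $h=r^2/(100\Delta)$. Let $\nu$ satisfy (8), and let $\pi$ be as above. If $\int_{\mathcal N_r}e\,\mathrm d\pi<ah^2$, then every $(x,y)\in\operatorname{supp}\pi$ with $\operatorname{dist}(y,S)\le r/2$ belongs to $\mathcal N_r$.*

The reason is that a chain of short moves is cheaper than one long move. Bouchitté, Jimenez and Rajesh [8] and Jylhä and Rajala [9] use this principle to bound the longest move by the total transport cost. Lemma 3 assumes smallness only of the part of the cost that a local solver can reduce. This is what makes the convergence global.

*Proof.* Normalize $\psi$ so that $\min_S\psi=\psi(p_0)=0$ for some $p_0\in S$. In (10), take for $y'$ a point of $S$ nearest to $x$. This gives
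$$|x-y|^2\le\operatorname{dist}(x,S)^2+2\psi(y)\qquad\text{on }\operatorname{supp}\pi. \tag{11}$$
It therefore suffices to show that $\psi\le r^2/2$ on $B(p,r/2)$ for each $p\in S$.

Choose $p_0,\dots,p_J=p$ in $S$ with $|p_{j+1}-p_j|\le h$ and $J\le2\Delta/h$. We claim that
$$\max_{B(p_j,h)}\psi\le2h\Delta+11jh^2\qquad(0\le j\le J). \tag{12}$$
The right side is at most $24h\Delta=0.24\,r^2$. The case $j=0$ holds because $\psi$ is $(\Delta+h)$-Lipschitz on $B(p_0,h)$.

Assume (12) for some $j$. By (11), all pairs of $\operatorname{supp}\pi$ with $y\in B(p_j,h)$ lie in $\mathcal N_r$. Their mass is at least $a$, so one of them, $(x_j,y_j)$, has $e(x_j,y_j)<h^2$. Since $d(y_j)\le h$, we get $|x_j-y_j|\le2h$. Then (10) gives
$$\psi(y')\le\psi(y_j)+2h|y'-y_j|+\tfrac12|y'-y_j|^2\qquad\text{for all }y'. \tag{13}$$
For $y'\in B(p_{j+1},h)$ we have $|y'-y_j|\le3h$, and (12) follows for $j+1$.

Finally, apply (13) with $j=J$ and $y'\in B(p,r/2)$. Here $h\le r/100$ and $|y'-y_J|\le0.51\,r$, so $\psi(y')\le(0.24+0.011+0.131)\,r^2<r^2/2$. ∎

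*Proof of Theorem 1.* Suppose that $S$ has no trap. We first find $0<r\le\min\{r_0,\Delta\}$ and $\kappa>0$ such that
$$c(u,y)-c(F(u,y),y)\ge\kappa\tau\,e(\mathcal G(u),y)\qquad\text{whenever }(\mathcal G(u),y)\in\mathcal N_r. \tag{14}$$
Lemma 1 covers the pairs with $|\mathcal G(u)-y|\le r_0$. When $S=\mathcal R$ there are no other pairs in $\mathcal N_r$, which gives the constants in 2).

For general $S$, consider the compact sets
$$\mathcal C_r=\{(u,y):(\mathcal G(u),y)\in\mathcal N_r,\ |\mathcal G(u)-y|\ge r_0\},$$
which decrease to $\mathcal C_0$ as $r\downarrow0$. The continuous function $\omega(u,y)=\max_{v\in\mathcal D}\langle\nabla_uc(u,y),u-v\rangle$ is positive on $\mathcal C_0$, because there is no trap. Hence $\omega\ge\omega_0>0$ on $\mathcal C_r$ for some small $r$.

In (3), take the maximizing $v$ and $\theta=\tau\beta$, where $\beta=\min\{1/\tau_0,\ \omega_0/(\operatorname{diam}\mathcal D)^2\}$. The decrease of $c$ on $\mathcal C_r$ is then at least $\tau\beta\omega_0/2$. Since $e$ is bounded there, (14) follows.

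No step increases $c$, so (14) yields
$$I(\gamma)\ge\kappa\int_{\mathcal N_r}e\,\mathrm d\pi. \tag{15}$$
By Lemma 3, this integral is either at least $ah^2$ or equal to $H(\rho)$. This proves (9), and (6) follows because $H$ is bounded. The minimizer is unique by part 3) of Lemma 1, so Lemma 2 gives (7).

For 3), let $u^*$ be a trap with associated nearest point $y^*$. Take any probability measure $\nu_0$ with support $S$ and any $0<\varepsilon<1$, and put
$$\nu=(1-\varepsilon)\nu_0+\varepsilon\delta_{y^*},\qquad\rho=(1-\varepsilon)\,\mathcal G^{-1}\#\nu_0+\varepsilon\delta_{u^*}.$$
Match $u^*$ to $y^*$ and every other $u$ to $\mathcal G(u)$. Each point is matched to a nearest datum, so the plan is optimal. Each pair is stationary, so (4) fixes $\rho$. However, $H(\rho)=\varepsilon c(u^*,y^*)>0$. ∎

**Remark 1.** The roles of $a$ and $h$ can be seen on a circular arc,
$$\mathcal D=[0,2\pi-\alpha],\qquad\mathcal G(u)=(\cos u,\sin u),\qquad0<\alpha\le1. \tag{16}$$
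For the datum $\bar y=\mathcal G(2\pi-\alpha)$, the point $u=0$ is a spurious local minimum of (1).

- Let $\nu=(1-\varepsilon)\delta_{\bar y}+\varepsilon\nu_0$ with $\nu_0$ uniform on the arc, and let $\rho_0=\delta_0$. Theorem 1 gives convergence for every $\varepsilon>0$, with $a$ proportional to $\varepsilon$. At most mass $\varepsilon$ leaves $0$ in each step. The factor $1/a$ in the waiting time is therefore necessary.

- Let the data be the images of $N$ equally spaced points $0=u_1<\dots<u_N=2\pi-\alpha$, with spacing $s\ge\alpha^2$. Place particles at $u_1,u_1,u_2,\dots,u_{N-1}$. Every assignment contains a chain of moves from $u_1$ to $u_N$. A move of parameter length greater than $\pi$ costs at least $c(0,\bar y)$. A chain without such a move costs at least $2s(2\pi-\alpha)/\pi^2>\alpha^2/2\ge c(0,\bar y)$. So it is optimal to match the extra particle directly to $\bar y$, and the configuration is a spurious fixed point. Taking $r=\alpha/2$ shows that the scale $h\sim r^2$ in Lemma 3 cannot be improved.

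Covering the range takes on the order of $h^{-m}$ samples, so Theorem 1 does not make high-dimensional global optimization cheap.

## 3. Problem II: data far from the range

Far from $\mathcal R$, problem (1) may have degenerate or tied global minima, and even local linear convergence can fail. The lifted problem nevertheless keeps an exponential rate.

**Theorem 2.** *Let $\nu=q(y)\,\mathrm dy$, where*
$$q(y)\le C_q(1+|y|)^{-n-3}\ \text{ on }\mathbb R^n,\qquad q\ge q_0>0\ \text{ on a neighborhood of }\mathcal R. \tag{17}$$
*Then (6) holds with some $\lambda>0$ independent of $\tau$. In particular, from every $\rho_0\in\mathcal P(\mathcal D)$ the iteration (4) converges to $\rho^{\rm opt}$ at the rate (7).*

Condition (17) holds for the positive, strongly log-concave densities used in [1, Section 4.2]. It also holds for $(\mathcal G\#\rho^*)*N(0,\sigma^2\mathsf I)$, for every $\sigma>0$ and every $\rho^*\in\mathcal P(\mathcal D)$, even a Dirac mass. Our constant $\lambda$ deteriorates as $q_0\to0$.

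### 3.1. Control of the excess cost by a neighborhood of the range

For a continuous function $\phi:\mathcal R\to\mathbb R$, define the convex function
$$\Phi(y,t)=\max_{x\in\mathcal R}\Big\{\langle x,y\rangle-\tfrac12|x|^2+t\phi(x)\Big\},$$
and let $x(y,t)$ be a Borel choice of maximizer. Every maximizer belongs to $\partial_y\Phi(y,t)$, so for each $t$ it is unique for almost every $y$. Put $e_\phi(y)=e(x(y,1),y)$.

**Proposition 1.** *Let $0<r\le r_0$ and $U=\{d<r\}$. There is a constant $C$, independent of $\phi$ and $R$, such that whenever $U\subset B_R$,*
$$\int_{B_R}e_\phi\,\mathrm dy\le CR^{n+1}\int_Ue_\phi\,\mathrm dy .$$

The left side includes data assigned to an entirely wrong part of $\mathcal R$. Their total excess is thus controlled by the region where Lemma 1 applies.

*Proof.* Write $A=\int_{B_R}e_\phi$ and $A_U=\int_Ue_\phi$. Set
$$\eta(y,t)=\phi(x(y,t)),\qquad g(y)=\Phi(y,1)-\Phi(y,0).$$
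Since $\eta(y,t)\in\partial_t\Phi(y,t)$, the function $\eta$ is nondecreasing in $t$, and $g(y)=\int_0^1\eta(y,t)\,\mathrm dt$. The definitions give
$$e_\phi(y)=\eta(y,1)-g(y)=\int_0^1\big[\eta(y,1)-\eta(y,t)\big]\,\mathrm dt. \tag{18}$$
Also, $g$ is Lipschitz with $\nabla g(y)=x(y,1)-P(y)$ almost everywhere. Part 3) of Lemma 1 therefore gives
$$\int_U|\nabla g|^2\le4A_U. \tag{19}$$

*Step 1: contraction toward the range.* Let $\theta_0=r/(8R)\le1/8$. For $\theta\in[\theta_0,2\theta_0]$, consider McCann's interpolation [12],
$$Z_t(y)=x(y,t)+\theta\,\big(y-x(y,t)\big).$$
It maps $B_R$ into $\{d\le r/2\}$. Since $x(\cdot,t)$ is monotone, $|Z_t(y)-Z_t(y')|\ge\theta|y-y'|$. Hence, for every Borel function $f\ge0$,
$$\int_{B_R}f(Z_t(y))\,\mathrm dy\le\theta^{-n}\int_Uf. \tag{20}$$
With $x=x(y,t)$ and $z=Z_t(y)$, every $x'\in\mathcal R$ satisfies
$$|x'-z|^2-|x-z|^2=\theta\big(|x'-y|^2-|x-y|^2\big)+(1-\theta)|x'-x|^2 .$$
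It follows that $x$ is the unique maximizer at $(z,\theta t)$, so $\eta(y,t)=\eta(Z_t,\theta t)$. By monotonicity of $\eta$ and (18),
$$\eta(y,1)\le g(Z_1)+e_\phi(Z_1),\qquad\eta(y,t)\ge g(Z_t)-\big[\eta(Z_t,1)-\eta(Z_t,\theta t)\big].$$

Insert these bounds in (18) and integrate over $B_R$. Both error terms are nonnegative, so (20) applies to them for each $t$. Moreover, (18) gives $\int_0^1[\eta(z,1)-\eta(z,\theta t)]\,\mathrm dt\le e_\phi(z)/\theta$. After averaging over $\theta$, we obtain
$$A\le T(g)+2\theta_0^{-n-1}A_U, \tag{21}$$
where
$$T(f)=\frac1{\theta_0}\int_{\theta_0}^{2\theta_0}\!\!\int_{B_R}\int_0^1\big[f(Z_1(y))-f(Z_t(y))\big]\,\mathrm dt\,\mathrm dy\,\mathrm d\theta .$$

*Step 2: a bound on $T$.* We claim that, for every compactly supported Lipschitz function $f$,
$$|T(f)|\le C_n\,\theta_0^{-n/2}A^{1/2}\,\|\nabla f\|_{L^2(\mathbb R^n)}. \tag{22}$$
We use the pointwise Sobolev inequality [11]. If $M$ is a suitable dimensional multiple of the Hardy–Littlewood maximal function of $|\nabla f|$, then
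$$|f(z)-f(z')|\le|z-z'|\big(M(z)+M(z')\big)\ \text{ for all }z,z',\qquad\|M\|_{L^2}\le C_n\|\nabla f\|_{L^2}.$$

It suffices to prove (22) when the maximum defining $\Phi$ is taken over a finite set $\{x_i\}\subset\mathcal R$, with $A$ defined through the last expression in (18). Indeed, let such sets tend to $\mathcal R$ in the Hausdorff distance. The maximizers converge wherever the limiting maximizer is unique, so $A$ and $T(f)$ converge by dominated convergence.

Write $\phi_i=\phi(x_i)$, and let $Q_i\subset\mathbb R^{n+1}$ be the set of $(y,t)$ at which $x_i$ is a maximizer. The $Q_i$ are convex polyhedra with disjoint interiors, and $(x_i,0)$ is interior to $Q_i$. A common facet $\Sigma_{ij}=Q_i\cap Q_j$ has normal $\xi_{ij}=(x_i-x_j,\phi_i-\phi_j)$. Its hyperplane lies at distance
$$b_{ij}=\frac{|x_i-x_j|^2}{2|\xi_{ij}|}$$
from both $(x_i,0)$ and $(x_j,0)$.

For almost every $y$, the map $t\mapsto x(y,t)$ is piecewise constant on $(0,1)$. It jumps from some $x_j$ to some $x_i$, with $\phi_i>\phi_j$, when $(y,t)$ crosses the facet $\Sigma_{ij}$. Set
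$$M_i(y)^2=\frac1{\theta_0}\int_{\theta_0}^{2\theta_0}M\big(x_i+\theta(y-x_i)\big)^2\,\mathrm d\theta .$$
For a step function $k$, the integral $\int_0^1[k(1)-k(t)]\,\mathrm dt$ is the sum of its jumps, each weighted by its time $t$. Therefore
$$A=\int_{B_R}\sum_{\rm jumps}t\,(\phi_i-\phi_j)\,\mathrm dy,\qquad|T(f)|\le\int_{B_R}\sum_{\rm jumps}t\,|x_i-x_j|\,(M_i+M_j)\,\mathrm dy .$$
On $\Sigma_{ij}$ we have $\mathrm dy=|\phi_i-\phi_j|\,|\xi_{ij}|^{-1}\mathrm d\sigma$, where $\sigma$ is surface measure. The Cauchy–Schwarz inequality and $t\le1$ now give
$$T(f)^2\le2A\int_{B_R}\sum_{\rm jumps}\frac{|x_i-x_j|^2}{\phi_i-\phi_j}\,(M_i^2+M_j^2)\,\mathrm dy\le4A\sum_{(i,j)}b_{ij}\int_{\Sigma_{ij}\cap\{0<t<1\}}M_i^2\,\mathrm d\sigma, \tag{23}$$
where the last sum runs over ordered pairs that share a facet.

For each such pair, consider the cone with apex $(x_i,0)$ and base $\Sigma_{ij}\cap\{0<t<1\}$. It lies in $Q_i$ by convexity, and distinct cones overlap only in null sets. Its parametrization
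$$(\theta,y,t)\mapsto\big(x_i+\theta(y-x_i),\ \theta t\big)$$
has volume element $b_{ij}\theta^n\,\mathrm d\theta\,\mathrm d\sigma$. The portions with $\theta_0\le\theta\le2\theta_0$ lie in the slab $\mathbb R^n\times(0,2\theta_0)$. Integrating $(z,s)\mapsto M(z)^2$ over these portions yields
$$\theta_0^{n+1}\sum_{(i,j)}b_{ij}\int_{\Sigma_{ij}\cap\{0<t<1\}}M_i^2\,\mathrm d\sigma\le2\theta_0\|M\|_{L^2}^2 .$$
With (23), this proves (22).

*Step 3: conclusion.* Fix $\zeta\in C_c^\infty(U)$ equal to $1$ on $\{d\le r/2\}$. The open set $U$ is connected because $\mathcal R$ is. Cover $\operatorname{supp}\zeta$ by a finite connected family of overlapping balls in $U$. Poincaré's inequality on these balls gives a number $\bar g$ with
$$\|g-\bar g\|_{L^2(\operatorname{supp}\zeta)}\le C\|\nabla g\|_{L^2(U)}.$$
For $f=\zeta(g-\bar g)$ we have $T(f)=T(g)$, and $\|\nabla f\|_{L^2}^2\le CA_U$ by (19). Thus (21) and (22) give
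$$A\le C\theta_0^{-n/2}A^{1/2}A_U^{1/2}+2\theta_0^{-n-1}A_U .$$
Since $A$ is finite, $A\le C\theta_0^{-n-1}A_U$, as claimed. ∎

### 3.2. Exponential convergence

*Proof of Theorem 2.* Take $S=\mathcal R$ and $\Delta=L\operatorname{diam}\mathcal D$. Choose $0<r\le\min\{r_0,\Delta\}$ such that $q\ge q_0$ on $\{d<r\}$. Then (8) holds with $h=r^2/(100\Delta)$ and $a=q_0|B_h|$. By Lemma 1, (15) holds with $\kappa=\ell^2/2$.

If $\int_{\mathcal N_r}e\,\mathrm d\pi\ge ah^2$, then (6) follows because $H$ is bounded. Otherwise, with $U=\{d<r/2\}$, Lemma 3 gives
$$I(\gamma)\ge\kappa\int_{\{y\in U\}}e\,\mathrm d\pi. \tag{24}$$

Fix $R_0\ge1$ with $U\subset B_{R_0}$. For $R\ge R_0$, define the continuous function
$$\phi(x)=\min_{y\in B_R}\Big\{\tfrac12|x-y|^2-\psi(y)\Big\}.$$
By (10), if $(x,y)\in\operatorname{supp}\pi$ and $y\in B_R$, then $x$ is a maximizer in $\Phi(y,1)$. Since $\nu$ has a density, $e(x,y)=e_\phi(y)$ for $\pi$-almost every such pair. Proposition 1, applied with $r/2$, gives
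$$\int_{B_R}e_\phi\,\mathrm dy\le\frac{CR^{n+1}}{q_0}\int_{\{y\in U\}}e\,\mathrm d\pi .$$
On $B_R\setminus B_{R/2}$ we have $q\le CR^{-n-3}$. Adding the contributions of $B_{R_0}$ and of the shells with $R=2^jR_0$, $j\ge1$, we obtain
$$H(\rho)=\int e\,\mathrm d\pi\le C\sum_{j\ge0}4^{-j}\int_{\{y\in U\}}e\,\mathrm d\pi,$$
with $C$ independent of $\rho$. Together with (24), this proves (6). Nearest points are unique Lebesgue-almost everywhere, so Lemma 2 applies. ∎

## 4. Problem III: stability of the reconstruction

The solution of (1) can jump under an arbitrarily small change of $y$, and averaging over the data softens these jumps. Carlier, Delalande and Mérigot [10] show that the push-forward by the gradient of a convex Lipschitz function is $\frac13$-Hölder in $\mathcal W_2$, for measures on a ball when one of them has a bounded density. Their exponent is sharp in that generality, and their theorem covers $P$. Under (17), the convergence of (4) doubles the exponent.

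**Theorem 3.** *Let $\nu$ satisfy (17). There is a constant $C$ such that:*

1) *Every $\rho\in\mathcal P(\mathcal D)$ satisfies $\mathcal W_2^2(\rho,\rho^{\rm opt})\le C\,(E(\rho)-\min E)$.*

2) *If $\nu'\in\mathcal P_2(\mathbb R^n)$ is arbitrary and $\rho'$ is any minimizer of (2) for the data $\nu'$, then*
$$\mathcal W_2(\rho',\rho^{\rm opt})\le C\,\mathcal W_2(\nu,\nu')^{2/3}.$$

*The exponent $2/3$ cannot be increased, even for the arc (16) with Gaussian $\nu$.*

Part 1) is a nonlinear substitute for the orthogonal decomposition of the transport cost used in [1, Section 4.1].

*Proof.* Part 1) is (7) with $k=0$.

For 2), let $\delta=\mathcal W_2(\nu,\nu')$. Since $\mathcal D$ is bounded, we may assume $0<\delta\le1$. Let $(Y,Y')$ be an optimal coupling of $\nu$ and $\nu'$, and put $X=P(Y)$. Because $\rho'$ is a minimizer, the gluing lemma provides $X'\sim\mathcal G\#\rho'$ that is almost surely a nearest point of $\mathcal R$ to $Y'$. Using $|X'-Y'|\le|X-Y'|$, we find
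$$H(\rho')\le\mathbb E\,e(X',Y)\le\mathbb E\langle X-X',Y-Y'\rangle\le\delta\,\big(\mathbb E|X-X'|^2\big)^{1/2}. \tag{25}$$

We estimate the last factor as in [10]. The function $w=\Phi(\cdot,0)$ is convex and Lipschitz, with $X\in\partial w(Y)$ and $X'\in\partial w(Y')$. For any convex Lipschitz $w$ on $\mathbb R^n$, [10, Corollary 2.2] states that
$$\int_{B_R}\big(\operatorname{diam}\partial w(B(y,\varepsilon))\big)^2\,\mathrm dy\le C_n\operatorname{Lip}(w)^2(R+4\varepsilon)^{n-1}\varepsilon .$$
On the event $|Y-Y'|<\varepsilon$, sum this bound over dyadic shells using (17). On its complement, use Markov's inequality and the boundedness of $\mathcal R$. For $\varepsilon\le1$ we get
$$\mathbb E|X-X'|^2\le C\big(\varepsilon+\delta^2/\varepsilon^2\big).$$
With $\varepsilon=\delta^{2/3}$, (25) becomes $H(\rho')\le C\delta^{4/3}$. Part 1) then gives 2).

For sharpness, take (16) and a standard Gaussian $\nu$. Points with polar angle in $(-\alpha/2,0)$ project to $\mathcal G(0)$. Points with polar angle in $(-\alpha,-\alpha/2)$ project to $\mathcal G(2\pi-\alpha)$. For $0<\varepsilon<\alpha/2$, form $\nu'$ by reflecting the mass in
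$$\{1\le|y|\le2,\ -\alpha/2<\arg y<-\alpha/2+\varepsilon\}$$
across the ray $\arg y=-\alpha/2$. A mass of order $\varepsilon$ moves a distance $O(\varepsilon)$, so $\mathcal W_2(\nu,\nu')\le C\varepsilon^{3/2}$. In the reconstruction, the same mass moves from one end of $\mathcal D$ to the other. The means of $\rho'$ and $\rho^{\rm opt}$ therefore differ by at least $\varepsilon/C$, and so $\mathcal W_2(\rho',\rho^{\rm opt})\ge\varepsilon/C$. ∎
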